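# Smooth Partial Lotteries for Noisy and Miscalibrated Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial lottery is *smooth* if its selection probabilities are a Lipschitz function of the review scores. The existing theory takes each candidate's utility to be a known function of those scores. In practice, utilities are learned from noisy reviews by reviewers whose standards differ. We study smooth selection in an arbitrary linear model of reviews and introduce the *Overflow Lottery*, which replaces clipping by passing excess probability along a graph of comparisons. In every such model, a semidefinite program tunes it to have the least worst-case regret among monotone smooth rules, up to a factor that depends only on the acceptance rate. For additive reviewer biases, we show that the classical relaxations of sparsest cut describe the smoothness–regret tradeoff on every assignment graph, up to absolute constants. The Leighton–Rao linear program gives the tradeoff for rules that calibrate first and then select. The expander flow program of Arora, Rao and Vazirani gives it for monotone rules. The Goemans–Linial relaxation limits all rules. In particular, with bounded reviewing loads and a fixed acceptance rate, every calibrate-then-select design loses a factor of order $\log n$ on $n$ candidates, while the Overflow Lottery loses only a constant on random assignments.

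## 1 Introduction

Funders use partial lotteries so that small differences in review scores do not decide awards. Goldberg, Fanti and Shah (2026), henceforth GFS, made this aim precise. They call a rule $L$-smooth if moving the reviews by $\delta$ in $\ell_1$ moves the selection probabilities by at most $L\delta$. When $k$ of $n$ candidates are selected and utility is the mean of $m$ reviews, their Clipped Linear Lottery has regret at most

$$\frac{k(1-k/n)}{2Lm},\tag{1}$$

and no smooth rule does much better.

The mean is a reasonable utility only if reviewers are comparable. Usually each reviewer reads a few proposals, and some reviewers are harsher than others. A standard remedy is to fit a model with an offset for each reviewer (Roos et al., 2011; MacKay et al., 2017; Heyard et al., 2022). Each fitted utility then depends on reviews from across the whole pool. GFS name noisy and learned utilities as an open direction, and recommend other methods when the score scale cannot be trusted. We ask how much utility smoothness costs in this setting, and which lottery pays the least.

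The obvious design is to calibrate the scores and then run a smooth lottery on the result. We show that this is suboptimal, however the two steps are chosen. Calibration compares distant candidates through long chains of reviews, so a single review enters many comparisons.

Our **Overflow Lottery** need not compute calibrated scores. In its simplest form, each candidate starts with probability $k/n$. Each reviewer then shifts probability among their own proposals, in proportion to the differences in their scores. A candidate pushed above one passes the excess to those they were compared with, and a candidate pushed below zero passes on the deficit. This last step never amplifies a perturbation, and it still yields low regret against the best $k$ candidates overall.

Our **main contributions** are:

1. **The optimal tradeoff in every linear review model.** For arbitrary nuisance effects and Gaussian noise, we give a semidefinite program with value $\rho$. The Overflow Lottery has regret at most $\rho/2$. Every monotone smooth rule has regret at least $\frac kn(1-\frac kn)\frac{\rho}{8\pi}$ (Theorems 1–3). Here *monotone* means that improving one candidate never helps a rival.

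2. **A characterization by relaxations of sparsest cut.** With biased reviewers, we ask which quantity replaces $m$ in (1). It is the uniform multicommodity flow value for symmetric rules and the expander flow value for monotone rules. For arbitrary rules it is at most a constant times the Goemans–Linial value (Theorem 4). It can therefore be far below the sparsest cut itself, which is the bound a two-instance argument gives (Corollary 5).

3. **A logarithmic separation from existing designs.** With bounded loads and a fixed acceptance rate, every calibrate-then-select rule has regret $\Omega(k\log n/L)$. On a random assignment, the Overflow Lottery has regret $O(k/L)$, which is optimal among all smooth rules (Theorems 6 and 7).

## 2 Related Work

**Partial lotteries and stable selection.** The closest work is GFS, from which we take the definition of smoothness and the regret objective. The clipped-linear rule also appears in Kong et al. (2020). Heyard et al. (2022) and Goldberg et al. (2025) handle uncertain quality through intervals, without a smoothness guarantee. Epasto et al. (2020) study optimal Lipschitz selection of a single item. Kumabe and Yoshida (2023) study Lipschitz algorithms for graph problems. In both, the objective values are given as input.

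**Estimation on comparison graphs.** The Laplacian spectrum and effective resistances are known to govern the statistical error of estimation from comparisons (Shah et al., 2016; Hendrickx et al., 2019). The cost of smoothness is a different quantity, and it is positive even without noise.

**Flows and cuts.** The relaxations we use were developed to approximate sparsest cut (Leighton and Rao, 1999; Arora et al., 2009). The link between $\ell_1$ operator norms and congestion is familiar from oblivious routing (Kelner and Maymounkov, 2011). We are not aware of an earlier connection between these relaxations and stable selection.

**Origins of the techniques.** The overflow step is a two-sided obstacle problem, related to the reflection map of Harrison and Reiman (1981) and the divisible sandpile of Levine and Peres (2009). Its $\ell_1$ contraction is a discrete form of a classical argument (Brezis and Strauss, 1973). Our lower bound averages the derivatives of a Lipschitz map, an idea of Lindenstrauss (1964). It chooses a Gaussian prior by semidefinite duality, as Juditsky and Nemirovski (2018) do for linear estimation.

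## 3 Problem Formulation

A funder selects $k$ of $n$ candidates, where $1\le k<n$, using $N$ reviews. Write

$$\gamma=\tfrac kn\bigl(1-\tfrac kn\bigr),\qquad \mathcal C=\{p\in[0,1]^n:\mathbf 1^\top p=k\},\qquad p^0=\tfrac kn\mathbf 1,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top .$$

For a graph Laplacian $H$, let $H^+$ be its pseudoinverse and $\lambda_2(H)$ its second smallest eigenvalue.

**Selection rules and smoothness.** A rule is a map $p:\mathbb R^N\to\mathcal C$ from reviews to marginal selection probabilities. Systematic sampling turns these marginals into a set of exactly $k$ winners (Madow, 1949). For $L>0$, the rule is **$L$-smooth** if

$$\|p(X)-p(X')\|_1\le L\|X-X'\|_1\qquad\text{for all }X,X'\in\mathbb R^N .$$

Scores are real numbers. Appendix B treats bounded scales.

**Linear review model.** The reviews are

$$X=Au+Bb+\xi,\qquad \xi\sim\mathcal N(0,\Gamma).$$

The utilities $u\in\mathbb R^n$ and the nuisance effects $b$ are unknown. The matrices $A$, $B$ and $\Gamma\succeq0$ are known. We assume that differences in utility are identifiable: $Au+Bb=0$ implies $\Pi u=0$. Our upper bounds use only the mean and covariance of $\xi$.

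**Regret.** Let $\bar p(u,b)=\mathbb E\,p(Au+Bb+\xi)$ and $\mathrm{OPT}(u)=\max_{q\in\mathcal C}u^\top q$. Define

$$\mathrm{Regret}(p)=\sup_{u,b}\ \bigl\{\mathrm{OPT}(u)-u^\top\bar p(u,b)\bigr\}.$$

Two cases show the scope of the model.

- *Reviewer biases.* Reviewer $j$ gives candidate $i$ the score $u_i+b_j+\xi_{ij}$. Panel effects or order effects add further columns to $B$.
- *Learned linear utilities.* Suppose utility is defined as $TX$, where $\Pi T$ has rank $n-1$. Take $A=(\Pi T)^+$ and $\Gamma=0$, and let the columns of $B$ span $\ker(\Pi T)$. Regret is then the worst case over all inputs, as in GFS. This covers the mean score and least-squares calibration.

**Two classes of rules.** A rule is **monotone** if $\bar p_i(u,b)$ is non-increasing in $u_{i'}$ for every $i'\ne i$. Applying top-$k$, softmax or the Clipped Linear Lottery to an unbiased linear estimate of $\Pi u$ gives a monotone rule.

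When $\Gamma=0$, a rule is **symmetric** if $p(Au+Bb)=F(u)$ for some $F$ that commutes with permutations of the candidates. This includes every calibrate-then-select design: any procedure, linear or not, that recovers $\Pi u$ from noiseless reviews, followed by any lottery that ignores labels.

## 4 Optimal Smooth Lottery Design

### 4.1 The Overflow Lottery

The lottery is specified by a **scoring matrix** $J\in\mathbb R^{n\times N}$. Each column says how one review moves probability among the candidates. We require:

- **(S1)** $\mathbf 1^\top J=0$, $JB=0$ and $JA\mathbf 1=0$.
- **(S2)** Every column of $J$ has $\ell_1$ norm at most $L$.
- **(S3)** The off-diagonal entries of $M=JA$ are non-positive.

Then $H_J=(M+M^\top)/2$ is the Laplacian of a weighted *comparison graph* on the candidates.

> **Algorithm 1 (Overflow Lottery).**
> **Input:** reviews $X$, budget $k$, and a scoring matrix $J$ with $\lambda_2(H_J)>0$.
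> 1. Set $y=p^0+JX$.
> 2. Find $z\in\mathbb R^n$ such that $p=y-Mz$ lies in $[0,1]^n$ and, for all $i$,
> $$z_i>0\ \Rightarrow\ p_i=1,\qquad z_i<0\ \Rightarrow\ p_i=0.\tag{2}$$
> 3. Sample $k$ candidates with marginals $p$.

Condition (2) says that only automatic accepts pass on a surplus, and only automatic rejects pass on a deficit.

For example, let $n=4$ and $k=2$, and let three reviewers read the pairs $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Each moves probability equal to the difference of their two scores. If $u=(0,0.2,0.4,1.2)$ and there is no noise, then $y=(0.3,0.5,-0.1,1.3)$ whatever the biases are. Candidate 4 passes $0.3$ to candidate 3, giving $p=(0.3,0.5,0.2,1)$. Candidate 3 ends below candidate 2, so the rule is not symmetric. Section 6 shows that optimal regret can require giving up symmetry.

The following properties are proved in Appendices A.1 and A.2.

**Uniqueness and computation.** Step 2 always has a solution, the vector $p$ is unique, and a convex quadratic program finds it.

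**Clipping as a special case.** If $M$ is a positive multiple of $\Pi$, the rule is the Clipped Linear Lottery applied to $y$.

**Monotonicity in budget.** For fixed $J$, raising $k$ lowers nobody's probability.

**Ex post validity.** Suppose $JX=Mu$ and $u_i-u_{i'}>(2+\ln n)/\lambda_2(H_J)$. Then $i'$ is never selected without $i$.

#### 4.1.1 Smoothness

**Theorem 1 (Smoothness).** *The Overflow Lottery is $L$-smooth and monotone.*

Step 1 is $L$-smooth by (S2). Step 2 conserves total probability, and raising an entry of $y$ lowers no entry of $p$. A map with these two properties cannot increase $\ell_1$ distance.

#### 4.1.2 Regret

**Theorem 2 (Regret).** *Write $H=H_J$. The Overflow Lottery satisfies*

$$\mathrm{Regret}(p)\le\frac14\max_{q\in\mathcal C}\,(q-p^0)^\top H^+(q-p^0)+\frac14\operatorname{tr}\bigl(H^+J\Gamma J^\top\bigr).\tag{3}$$

*The first term is at most $k(1-k/n)/(4\lambda_2(H))$. It also bounds $\mathrm{OPT}(u)-u^\top p(X)$ for every pair $X,u$ with $JX=Mu$.*

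Up to the factor $1/4$, the first term is the electrical energy needed to carry probability from the uniform lottery to the winners through the comparison graph. The second term is the cost of noise.

To choose $J$, define

$$\mathcal K=\{\Sigma\succeq0:\ \Sigma\mathbf 1=0,\ \ \Sigma_{ii}\le1\text{ for all }i,\ \ \operatorname{tr}\Sigma\le\gamma n\}.$$

This set contains $(q-p^0)(q-p^0)^\top$ for every $q\in\mathcal C$, because $\|q-p^0\|_2^2\le k-k^2/n=\gamma n$. We add one convex constraint:

- **(S4)** $J\Gamma J^\top\in\mathcal K$.

Now let

$$\rho=\min_{J\text{ satisfying (S1)–(S4)}}\ \ \max_{\Sigma\in\mathcal K}\ \operatorname{tr}\bigl(\Sigma H_J^+\bigr),\tag{4}$$

where the objective is $+\infty$ if $\lambda_2(H_J)=0$. This is a semidefinite program of polynomial size with a finite, attained optimum (Appendix A.4). For an optimal $J$, both terms of (3) are at most $\rho/4$, so

$$\mathrm{Regret}(p)\le\rho/2 .$$

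### 4.2 Regret Lower Bound

**Theorem 3 (Regret lower bound).** *In every linear review model, every monotone $L$-smooth rule satisfies*

$$\mathrm{Regret}(p)\ge\frac{\gamma}{8\pi}\,\rho .$$

Thus the Overflow Lottery is minimax optimal among monotone rules up to a factor of $4\pi/\gamma$. Given the acceptance rate, this factor does not depend on $n$, $L$, the assignment, the nuisance effects or the noise.

The proof draws utilities from a Gaussian prior. By Gaussian integration by parts, the expected utility of any rule depends only on its average Jacobian. That Jacobian satisfies the constraints of (4): flat priors on the nuisance effects give (S1), smoothness gives (S2), monotonicity gives (S3), and bounded probabilities give (S4). A saddle point of (4) then supplies a prior on which every such matrix does poorly. The details are in Appendices A.3 and A.4.

## 5 Miscalibrated Reviewers and Sparsest Cut

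We now isolate the cost of miscalibration. Let $G$ be a connected bipartite graph on the candidates and reviewers, with one edge per review. Take $X_{ij}=u_i+b_j$ and $\Gamma=0$.

**Definition (Effective number of reviews).** For a class of rules, this is the supremum of those $\mu>0$ such that, for every $k$ and $L$, some $L$-smooth rule in the class has regret at most $k(1-k/n)/(2L\mu)$. We write $m_{\rm sym}$, $m_{\rm mon}$ and $m_{\rm all}$ for symmetric, monotone and arbitrary rules.

Call a Laplacian $H$ on the candidates **routable** if $-H_{ii'}$ units of flow can be sent between all pairs $\{i,i'\}$ at once, with total load at most one on each edge of $G$. We use four standard parameters.

- *Uniform flow:* $\lambda_{\rm LR}=\max\{\lambda:\lambda\Pi\text{ is routable}\}$.
- *Expander flow:* $\lambda_{\rm ARV}=\max\{\lambda_2(H):H\text{ is routable}\}$.
- *Goemans–Linial:* $\lambda_{\rm GL}$ is the minimum of $\sum_{e}d(e)\big/\bigl(\frac1n\sum_{i<i'}d(i,i')\bigr)$. Here $d(x,x')=\|v_x-v_{x'}\|_2^2$ ranges over squared Euclidean distances on the vertices of $G$ that obey the triangle inequality.
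- *Sparsest cut:* $h=\min_U|\partial U|/(s(1-s/n))$. Here $U$ is a set of vertices containing $s$ candidates, $0<s<n$, and $\partial U$ is the set of edges leaving it.

They satisfy $\lambda_{\rm LR}\le\lambda_{\rm ARV}\le\lambda_{\rm GL}\le h$.

**Theorem 4 (Characterization).** *For every connected assignment $G$:*

$$\begin{aligned}
\text{(a)}\quad&\lambda_{\rm LR}\le m_{\rm sym}\le 9\pi\,\lambda_{\rm LR},\\
\text{(b)}\quad&\lambda_{\rm ARV}\le m_{\rm mon}\le144\pi\,\lambda_{\rm ARV},\\
\text{(c)}\quad&\lambda_{\rm ARV}\le m_{\rm all}\le\min\{144\pi\,\lambda_{\rm GL},\ 4h\}.
\end{aligned}$$

*Overflow Lotteries achieve the left-hand sides. The one in (a) is a Clipped Linear Lottery run on linearly calibrated scores.*

Flows appear because the alternating sum of the reviews along a path from $i$ to $i'$ equals $u_i-u_{i'}$. Smoothness limits how much total weight such comparisons can put on one review, which is a capacity constraint. A symmetric rule must in effect compare all pairs equally. A monotone rule needs only a set of comparisons that forms an expander.

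The bound $4h$ comes from two instances that differ only across a cut, much like the lower bound of GFS. One might expect this bound to be the truth, with the relaxations entering only for computational reasons. Part (c) rules this out, even for rules with unlimited computation.

**Corollary 5 (Comparison with the sparsest cut).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Every connected assignment has $c\,h/\sqrt{\log n}\le m_{\rm mon}\le m_{\rm all}\le4h$.*

*(b) Suppose the Goemans–Linial relaxation of uniform sparsest cut has integrality gap $\Lambda$ on some connected weighted graph with $n$ vertices. Then some assignment with $n$ candidates has $m_{\rm all}\le Ch/\Lambda$.*

Kane and Meka (2013) give graphs with $\Lambda=\exp(\Omega(\sqrt{\log\log n}))$, so $h/m_{\rm all}$ is unbounded. A recent preprint (OpenAI, 2026) gives $\Lambda=\Omega(\sqrt{\log n}/(\log\log n)^3)$ along a sequence of $n$. Given that result, the factor $\sqrt{\log n}$ in (a) is necessary for all rules, up to powers of $\log\log n$.

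## 6 Existing Partial Lottery Designs

The Clipped Linear Lottery and top-$k$ softmax are both symmetric when run on calibrated scores. The next result limits every design of this kind.

**Theorem 6 (Calibrating first loses a logarithm).** *Let $n\ge3$. Suppose that in the model of Section 5 each candidate has at most $m$ reviews and each reviewer writes at most $r$. Then every symmetric $L$-smooth rule has*

$$\mathrm{Regret}(p)\ge\frac{\gamma}{4\pi}\cdot\frac{\log(n/2)}{\log(mr)}\cdot\frac{k(1-k/n)}{2Lm}.$$

On well-connected assignments, a very simple scoring matrix avoids this loss. Suppose each candidate has exactly $m$ reviews and each reviewer writes exactly $r\ge2$. Let $\bar X_j$ be reviewer $j$'s mean score, and set

$$(JX)_i=\frac{Lr}{2(r-1)}\sum_{j\text{ reviews }i}\bigl(X_{ij}-\bar X_j\bigr).\tag{5}$$

**Theorem 7 (Well-connected assignments).** *Let $G$ be connected, let $\sigma$ be the second singular value of its candidate–reviewer adjacency matrix, and put $\mu=(mr-\sigma^2)/(r-1)$. The Overflow Lottery with scoring matrix (5) is $L$-smooth. With independent review noise of variance $\nu^2$, it has*

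$$\mathrm{Regret}(p)\le\frac{k(1-k/n)}{2L\mu}+\frac{L\nu^2n}{4}.$$

*On every input $X$, the first term alone bounds its regret with respect to the least-squares calibrated utilities.*

For fixed $m,r\ge3$, a uniformly random assignment has $\sigma\le\sqrt{m-1}+\sqrt{r-1}+o(1)$ with probability tending to one (Brito et al., 2022, Theorem 4 of the arXiv version). This gives

$$\mu\ge\Bigl(\sqrt{m-1}-\frac1{\sqrt{r-1}}\Bigr)^2-o(1).$$

For large $r$, the right side approaches $m-1$. Compared with (1), unknown biases then cost about one review per candidate.

GFS prove that every $L$-smooth rule has regret at least $k(1-k/n)^2/(2Lm)$ when $L\ge(1-k/n)/m$. Their instances have the form $X=Au$, so the bound applies to our noiseless model. On random assignments, (5) is therefore within a factor $m/(\mu(1-k/n))$ of the best smooth rule, monotone or not, at every budget.

## 7 Discussion

When utilities must be learned, the estimator and the lottery should be designed together. The Overflow Lottery does so, and one semidefinite program tunes it for any linear model. Theorem 4 also gives a computable objective for assigning reviewers: make $\lambda_{\rm ARV}$ large.

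**Limitations.** Theorem 3 covers monotone rules only. For arbitrary rules on a general assignment, we determine the effective number of reviews only within a factor $O(\sqrt{\log n})$. The factor $4\pi/\gamma$ is large at low acceptance rates, and we have not optimized constants or run experiments. The Overflow Lottery can give different chances to equally good candidates in different parts of the assignment. A funder who rejects this must accept the loss in Theorem 6.

**Future work.** It remains to locate $m_{\rm all}$ between $\lambda_{\rm ARV}$ and $\lambda_{\rm GL}$, to find the tradeoff for a single budget $k\ll n$, and to treat reviewers who distort the scale nonlinearly.

## References

- S. Arora, S. Rao and U. Vazirani (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56(2).
- H. Brezis and W. Strauss (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25.
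- G. Brito, I. Dumitriu and K. D. Harris (2022). Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* 31. arXiv:1804.07808.
- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*.
- A. Goldberg, G. Fanti and N. B. Shah (2025). A principled approach to randomized selection under uncertainty. *NeurIPS*.
- A. Goldberg, G. Fanti and N. B. Shah (2026). Smooth partial lotteries for stable randomized selection. arXiv:2605.20069.
- J. M. Harrison and M. Reiman (1981). Reflected Brownian motion on an orthant. *Ann. Probab.* 9.
- J. Hendrickx, A. Olshevsky and V. Saligrama (2019). Graph resistance and learning from pairwise comparisons. *ICML*.
- R. Heyard, M. Ott, G. Salanti and M. Egger (2022). Rethinking the funding line at the Swiss National Science Foundation. *Statistics and Public Policy* 9.
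- A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.
- D. Kane and R. Meka (2013). A PRG for Lipschitz functions of polynomials with applications to sparsest cut. *STOC*.
- J. Kelner and P. Maymounkov (2011). Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.* 412.
- W. Kong, W. Krichene, N. Mayoraz, S. Rendle and L. Zhang (2020). Rankmax: an adaptive projection alternative to the softmax function. *NeurIPS*.
- S. Kumabe and Y. Yoshida (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.
- T. Leighton and S. Rao (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46(6).
- L. Levine and Y. Peres (2009). Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* 30.
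- J. Lindenstrauss (1964). On nonlinear projections in Banach spaces. *Michigan Math. J.* 11.
- R. MacKay, R. Kenna, R. Low and S. Parker (2017). Calibration with confidence. *R. Soc. Open Sci.* 4.
- W. Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.
- OpenAI (2026). Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math.
- M. Roos, J. Rothe and B. Scheuermann (2011). How to calibrate the scores of biased reviewers by quadratic programming. *AAAI*.
- N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.
- J. Sherman (2009). Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. *FOCS*.

# Appendices

## A Proofs

### A.1 Existence, Smoothness and Monotonicity (Theorem 1)

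Write $H=H_J$. By (S1), all row and column sums of $M$ vanish, and $\mathbf 1^\top y=k$.

**Existence.** For nonzero $w\perp\mathbf 1$ we have $w^\top Mw=w^\top Hw>0$, so $M$ is a bijection of $\mathbf 1^\perp$. For $p\in\mathcal C$, let $\psi(p)\in\mathbf 1^\perp$ solve $M\psi(p)=y-p$. By Brouwer's theorem, the map $p\mapsto\operatorname{proj}_{\mathcal C}(p+\psi(p))$ has a fixed point $p$. This point maximizes $q\mapsto\psi(p)^\top q$ over $\mathcal C$. Let $t$ be the $k$-th largest entry of $\psi(p)$. Then $z=\psi(p)-t\mathbf 1$ satisfies (2), and $Mz=y-p$.

**Two facts.** First, for any $S\subseteq[n]$,

$$w\ge0\text{ on }S\ \text{ and }\ w\le0\text{ off }S\quad\Longrightarrow\quad\mathbf 1_S^\top Mw\ge0.\tag{6}$$

Indeed, the row vector $\mathbf 1_S^\top M$ is non-positive off $S$ by (S3). It equals $-\mathbf 1_{S^c}^\top M$, so it is non-negative on $S$.

Second, if $p,p'\in[0,1]^n$ and both $(p,z)$ and $(p',z')$ satisfy (2), then

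$$z_i>z_i'\quad\Longrightarrow\quad p_i\ge p_i',\tag{7}$$

because either $z_i>0$ or $z'_i<0$.

**Smoothness.** Let $(p,z)$ and $(p',z')$ solve Step 2 for $y$ and $y'$, possibly with different budgets. Put

$$S=\{i:z_i>z_i'\}\cup\{i:z_i=z_i',\ p_i>p_i'\}.$$

By (7), $p\ge p'$ on $S$ and $p\le p'$ off $S$. Applying (6) to $z-z'$ gives

$$\sum_i(p_i-p_i')_+=\mathbf 1_S^\top(y-y')-\mathbf 1_S^\top M(z-z')\le\sum_i(y_i-y_i')_+ .$$

Taking $y=y'$ proves uniqueness. Taking $y\le y'$ proves monotonicity in the budget. Adding the same inequality with the roles exchanged gives $\|p-p'\|_1\le\|y-y'\|_1$. With (S2), this proves $L$-smoothness.

**Monotonicity.** Fix $b$ and $\xi$, and raise $u_a$ by $t>0$. Then $y$ becomes $y'=y+tM\mathbf e_a$. Put $\Delta=p'-p$ and $w=z'-z-t\mathbf e_a$, so that $\Delta=-Mw$. Let

$$S=\{i:w_i>0\}\cup\{i:w_i=0,\ \Delta_i>0\}.$$

If $w_i>0$ then $z_i'>z_i$, so (7) gives $\Delta\ge0$ on $S$. By (6), $\mathbf 1_S^\top\Delta\le0$. Hence $\Delta=0$ on $S$.

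Suppose $i\ne a$ and $\Delta_i>0$. Then (7) gives $w_i=z_i'-z_i\ge0$, so $i\in S$, a contradiction. Thus $\Delta_i\le0$ for all $i\ne a$. Averaging over $\xi$ completes the proof. ∎

**Computation.** On the polyhedron $\{z:p=y-Mz\in[0,1]^n\}$, consider

$$\sum_i\bigl((z_i)_+-z_ip_i\bigr)=\sum_i(z_i)_+-z^\top y+z^\top Hz .$$

This function is convex and non-negative, and it vanishes exactly when (2) holds. Minimizing it solves Step 2.

**Clipping.** If $M=\alpha\Pi$ with $\alpha>0$, then $p_i+\alpha z_i=y_i+\alpha\bar z$, where $\bar z$ is the mean of $z$. By (2), $p_i$ is $y_i+\alpha\bar z$ clipped to $[0,1]$.

### A.2 Regret of the Overflow Lottery (Theorem 2)

Fix any $X$ and $u$. Put $\delta=JX-Mu$ and $\phi=u-z$, so that $p-p^0=M\phi+\delta$. Let $q\in\mathcal C$ attain $\mathrm{OPT}(u)$, and put $x=q-p^0$. By (2), $z^\top(q-p)\le0$. Since $x-\delta\perp\mathbf 1$,

$$u^\top(q-p)\le\phi^\top(q-p)=\phi^\top(x-\delta)-\phi^\top H\phi\le\tfrac14(x-\delta)^\top H^+(x-\delta).$$

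The case $\delta=0$ is the claim about pairs with $JX=Mu$. In the review model, $\delta=J\xi$, and taking expectations gives (3). Finally, $x^\top H^+x\le\gamma n/\lambda_2(H)$. ∎

**Ex post validity.** Let $\delta=0$ and $\lambda=\lambda_2(H)$. For $t\ge0$, the matrix $e^{-tM}$ is stochastic, and its Euclidean operator norm on $\mathbf 1^\perp$ is at most $e^{-\lambda t}$. Since $\Pi\phi=\int_0^\infty e^{-tM}(p-p^0)\,dt$,

$$\|\Pi\phi\|_\infty\le\int_0^\infty\min\{1,\sqrt n\,e^{-\lambda t}\}\,dt=\frac{2+\ln n}{2\lambda}.$$

So $u_i-u_{i'}>(2+\ln n)/\lambda$ forces $z_i>z_{i'}$. By (2), $p_i=1$ or $p_{i'}=0$.

### A.3 Two Lemmas on Gaussian Priors

For $K\succeq0$ with $K\mathbf 1=0$, let $g\sim\mathcal N(0,K)$ and define $W(K)=\mathbb E\,\mathrm{OPT}(g)$.

**Lemma 8 (Linearization).** *For every $L$-smooth rule $p$ and every such $K$, some matrix $J$ satisfying (S1), (S2) and (S4) has*

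$$\mathrm{Regret}(p)\ge W(K)-\operatorname{tr}(JAK).$$

*If $p$ is monotone, then $J$ also satisfies (S3). If $p$ is symmetric and $K$ is a multiple of $\Pi$, then $JA$ is a multiple of $\Pi$.*

*Proof.* Let $\zeta\in\mathbb R$ and the vectors $\eta,\chi,\omega$ be standard Gaussians, independent of each other and of $g$. For $\tau\ge1$, set

$$u=g+\tau\zeta\mathbf 1+\eta/\tau,\qquad b=\tau\chi,\qquad X=Au+Bb+\Gamma^{1/2}\omega .$$

Let $p_\varepsilon$ be the convolution of $p$ with $\mathcal N(0,\varepsilon^2I)$. It is continuously differentiable, is $L$-smooth, takes values in $\mathcal C$, and converges uniformly to $p$ as $\varepsilon\to0$. Its Jacobian $Dp_\varepsilon$ therefore has zero column sums and satisfies (S2) everywhere.

Let $J_\tau$ be a limit point of $\mathbb E\,Dp_\varepsilon(X)$ as $\varepsilon\to0$. It has the same two properties. Gaussian integration by parts for $p_\varepsilon$, followed by this limit, gives

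$$\begin{gathered}
\mathbb E[p(X)g^\top]=J_\tau AK,\qquad \mathbb E[p(X)\zeta]=\tau J_\tau A\mathbf 1,\qquad \mathbb E[p(X)\chi^\top]=\tau J_\tau B,\\
\mathbb E[p(X)\omega^\top]=J_\tau\Gamma^{1/2},\qquad \mathbb E[p(X)\eta^\top]=J_\tau A/\tau .
\end{gathered}$$

We use these identities in order.

*Regret.* The quantity $\max_{q\in\mathcal C}u^\top(q-p(X))$ is unaffected by the term $\tau\zeta\mathbf 1$ in $u$. The term $\eta/\tau$ changes it by at most $\|\eta\|_1/\tau$. The first identity gives

$$\mathrm{Regret}(p)\ge W(K)-\operatorname{tr}(J_\tau AK)-n/\tau .$$

*Invariance.* Since $p$ is bounded, the second and third identities show that $J_\tau A\mathbf 1$ and $J_\tau B$ are $O(1/\tau)$.

*Noise.* The coordinates of $\omega$ are orthonormal and have mean zero. The fourth identity and Bessel's inequality give

$$(J_\tau\Gamma J_\tau^\top)_{ii}\le\mathbb E\,(p_i(X)-k/n)^2 .$$

Each right-hand side is at most $1$, and their sum is at most $\gamma n$. Together with $\mathbf 1^\top J_\tau=0$, this is (S4).

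*Monotone rules.* The fifth identity gives $(J_\tau A)_{ii'}=\tau\,\mathbb E[\eta_{i'}\,\bar p_i(u,b)]$. For $i'\ne i$, with the other variables fixed, $\bar p_i$ is non-increasing in the mean-zero variable $\eta_{i'}$. The expectation is therefore non-positive, which is (S3).

*Symmetric rules.* Here $J_\tau A=\tau\,\mathbb E[F(u)\eta^\top]$. If $K$ is a multiple of $\Pi$, the law of $(u,\eta)$ is invariant under permuting candidates. So $J_\tau A$ commutes with all permutation matrices.

Let $J$ be a limit point of $J_\tau$ as $\tau\to\infty$. All the claims follow, since a matrix that commutes with permutations and annihilates $\mathbf 1$ is a multiple of $\Pi$. ∎

We use the lemma as follows. Fix a class of rules, and suppose $c>0$ satisfies $\operatorname{tr}(JAK)\le c$ for every $J$ with the properties that Lemma 8 guarantees for that class. Applying the lemma to $t^2K$ gives $\mathrm{Regret}(p)\ge tW(K)-t^2c$ for all $t>0$. Hence

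$$\mathrm{Regret}(p)\ge\frac{W(K)^2}{4c}.\tag{8}$$

**Lemma 9 (Expected optimum).** *Let $\kappa=\min\{k,n-k\}/n$. If $a\in[0,1]^n$ and $\sum_ia_i\le\kappa n$, then*

$$W(K)\ge\frac{1-\kappa}{\sqrt{2\pi}}\sum_ia_i\sqrt{K_{ii}} .$$

*In particular, $W(K)\ge\frac{\gamma}{\sqrt{2\pi}}\sum_i\sqrt{K_{ii}}$.*

*Proof.* Since $\mathbf 1^\top g=0$, the top $k$ entries of $g$ have the same sum as the top $n-k$ entries of $-g$. We may therefore assume $k=\kappa n$.

Let $w_i=a_i\mathbf 1[g_i>0]$. Its mean satisfies $\bar w\le\kappa$, so

$$q=(1-\kappa)w+\bigl(\kappa-(1-\kappa)\bar w\bigr)\mathbf 1$$

lies in $\mathcal C$. Thus $\mathrm{OPT}(g)\ge q^\top g=(1-\kappa)\sum_ia_i(g_i)_+$. Now use $\mathbb E(g_i)_+=\sqrt{K_{ii}/(2\pi)}$. The last claim is the case $a=\kappa\mathbf 1$, since $\gamma=\kappa(1-\kappa)$. ∎

### A.4 Regret Lower Bound (Theorem 3)

**The program (4).** The set $\mathcal H=\{H_J:J\text{ satisfies (S1)–(S4)}\}$ is compact and convex. By identifiability, some matrix $T$ has $TA=\Pi$ and $TB=0$. A small positive multiple of $\Pi T$ is feasible, so $\rho<\infty$. Since $\gamma\Pi\in\mathcal K$, the objective is at least $\gamma/\lambda_2(H)$. The minimum is therefore attained at some $H_*$ with $\lambda_2(H_*)>0$.

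By semidefinite duality, the inner maximum equals the minimum of $\mathbf 1^\top w+\gamma nt$ over $w\ge0$ and $t\ge0$ such that $\operatorname{diag}(w)+tI\succeq H^+$ as quadratic forms on $\mathbf 1^\perp$. A Schur complement makes this constraint linear in $(H,w,t)$. So (4) is a semidefinite program.

**The prior.** Every matrix in $\mathcal H'=\frac12(H_*+\mathcal H)\subseteq\mathcal H$ is positive definite on $\mathbf 1^\perp$. On $\mathcal H'\times\mathcal K$, the function $\operatorname{tr}(\Sigma H^+)$ is continuous, convex in $H$ and linear in $\Sigma$. By the minimax theorem, some $\Sigma\in\mathcal K$ has $\operatorname{tr}(\Sigma H^+)\ge\rho$ for all $H\in\mathcal H'$, with equality at $H_*$.

Put $K=H_*^+\Sigma H_*^+$. For $H\in\mathcal H$, the derivative of this function at $H_*$ in the direction $H-H_*$ is $-\operatorname{tr}(K(H-H_*))$. It must be non-negative. Hence every $J$ satisfying (S1)–(S4) has

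$$\operatorname{tr}(JAK)=\operatorname{tr}(H_JK)\le\operatorname{tr}(H_*K)=\rho .$$

**Its expected optimum.** Let $x\sim\mathcal N(0,\Sigma)$, so that $g=H_*^+x$ has covariance $K$. By Cauchy–Schwarz,

$$\rho=\mathbb E[x^\top g]\le\sum_i\sqrt{\Sigma_{ii}K_{ii}} .$$

Take $a_i=\sqrt{\kappa\Sigma_{ii}/(1-\kappa)}$. Then $a_i\le1$, and

$$\sum_ia_i\le\sqrt{\tfrac{\kappa}{1-\kappa}}\,\sqrt{n\operatorname{tr}\Sigma}\le\kappa n .$$

Lemma 9 gives $W(K)\ge\rho\sqrt{\gamma/(2\pi)}$. Now (8) with $c=\rho$ gives $\mathrm{Regret}(p)\ge\gamma\rho/(8\pi)$. ∎

### A.5 Characterization by Flows (Theorem 4)

Here $A$ and $B$ are the edge–candidate and edge–reviewer incidence matrices of $G$.

**Lemma 10 (Scoring matrices are flows).** *A Laplacian $H$ is routable if and only if $\frac L2H=H_J$ for some $J$ satisfying (S1)–(S3). For routable $H$, one can take $JA=\frac L2H$.*

*Proof.* Suppose $H$ is routed by path weights $f_P$. For a path $P$ from candidate $i_P$ to candidate $i'_P$, define $\chi_P\in\mathbb R^N$ as follows. It is $+1$ on edges traversed toward a reviewer, $-1$ on edges traversed toward a candidate, and $0$ elsewhere. Then $\chi_P^\top(Au+Bb)=u_{i_P}-u_{i'_P}$. Hence

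$$J=\frac L2\sum_Pf_P\,(\mathbf e_{i_P}-\mathbf e_{i'_P})\,\chi_P^\top$$

satisfies (S1) and (S3), with $JA=\frac L2H$. The capacity constraint gives (S2).

Conversely, orient every edge toward its reviewer, and read row $i$ of $J$ as a signed flow. It is conserved at reviewers because $JB=0$. Its net outflow at candidate $i'$ is $M_{ii'}$. By (S3), its only possible source is $i$. Decomposing it into paths and discarding cycles sends $-M_{ii'}$ units from $i$ to each $i'\ne i$, with load at most $|J_{ie}|$ on edge $e$. Together, the rows route $2H_J$ with load at most $L$ on each edge. ∎

**Achievability.** Apply Theorems 1 and 2 to the matrix from Lemma 10. For routable $H$ with $\lambda_2(H)>0$, this gives a monotone $L$-smooth rule with regret at most $\gamma n/(2L\lambda_2(H))$. For $H=\lambda_{\rm LR}\Pi$, the rule is clipped-linear and symmetric. This proves the three left-hand inequalities.

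**Symmetric rules.** Take $K=\Pi$. Lemma 8 gives $JA=\alpha\Pi$. If $\alpha\ge0$, then (S3) holds, and Lemma 10 gives $\alpha\le L\lambda_{\rm LR}/2$. So in all cases $\operatorname{tr}(JAK)\le L\lambda_{\rm LR}(n-1)/2$. Lemma 9 gives $W(\Pi)^2\ge\gamma^2n(n-1)/(2\pi)$. By (8), for every $k$,

$$\mathrm{Regret}(p)\ge\frac\gamma{2\pi}\cdot\frac{\gamma n}{2L\lambda_{\rm LR}} .\tag{9}$$

At $k=\lfloor n/2\rfloor$ we have $\gamma\ge2/9$, which proves (a).

**The cut bound.** Let $U$ attain $h$, and let $S$ be its set of $s$ candidates. After complementing $U$ if necessary, $s\le n/2$. Take $k=s$.

Consider the two instances with $u=\pm t\mathbf 1_S$, where $b_j=\mp t$ for reviewers in $U$ and $b_j=0$ otherwise. Their review vectors are at $\ell_1$ distance $2t|\partial U|$. The total probabilities $P_+$ and $P_-$ that the rule gives to $S$ thus differ by at most $Lt|\partial U|$. The two regrets are $t(s-P_+)$ and $tP_-$, so they sum to at least $t(s-Lt|\partial U|)$. Choosing $t=s/(2L|\partial U|)$ gives

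$$\mathrm{Regret}(p)\ge\frac{s^2}{8L|\partial U|}\ge\frac{s(1-s/n)}{2L\cdot4h}.$$

Hence $m_{\rm all}\le4h$.

**Certificates for (b) and (c).** Let $\lambda=\lambda_{\rm ARV}$ for monotone rules, and $\lambda=\lambda_{\rm GL}$ for arbitrary rules. In each case we construct vectors $v_1,\dots,v_n$ with Gram matrix $K$, and a pseudometric $d$ on the vertices of $G$, such that:

1. $K\mathbf 1=0$ and $\operatorname{tr}K=n$.
2. $\sum_ed(e)\le\lambda n$, and $d(i,i')\ge\|v_i-v_{i'}\|^2$ for all candidates $i,i'$.
3. $\operatorname{tr}(JAK)\le L\lambda n/2$ for every $J$ that Lemma 8 can supply.

*Monotone rules.* We have $n\lambda_2(H)=\min_K\operatorname{tr}(HK)$, over $K\succeq0$ with property 1. By the minimax theorem, one such $K$ has $\operatorname{tr}(HK)\le\lambda n$ for all routable $H$. Lemma 10 then gives property 3.

Next, $\operatorname{tr}(HK)=\sum_Pf_P\|v_{i_P}-v_{i'_P}\|^2$. Maximizing this over path weights with unit edge capacities is a linear program of value at most $\lambda n$. Its dual gives non-negative edge lengths, of total at most $\lambda n$, under which every path from $i$ to $i'$ has length at least $\|v_i-v_{i'}\|^2$. The shortest-path pseudometric has property 2.

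*Arbitrary rules.* Take vectors attaining $\lambda_{\rm GL}$, translated and scaled to have property 1. Since $\frac1n\sum_{i<i'}d(i,i')=\operatorname{tr}K$, property 2 holds.

Let edge $e$ join candidate $a_e$ to reviewer $j_e$. Using first $JB=0$ and then $\mathbf 1^\top J=0$,

$$\operatorname{tr}(JAK)=\sum_e\sum_iJ_{ie}\langle v_{a_e},v_i\rangle=\sum_e\sum_iJ_{ie}\langle v_{a_e}-v_{j_e},\,v_i-v_{j_e}\rangle .$$

The last inner product equals $\frac12\bigl(d(a_e,j_e)+d(i,j_e)-d(i,a_e)\bigr)$. By the triangle inequality, it lies in $[0,d(e)]$. The positive entries of each column of $J$ sum to at most $L/2$. This proves property 3 without using (S3).

**From a certificate to a regret bound.** There are two cases, as in Arora et al. (2009).

*Case 1: $\sum_i\|v_i\|\ge n/4$.* Take $k=\lfloor n/2\rfloor$. Lemma 9 gives $W(K)^2\ge\gamma^2n^2/(32\pi)$. By (8) and $\gamma\ge2/9$,

$$\mathrm{Regret}(p)\ge\frac{\gamma}{32\pi}\cdot\frac{\gamma n}{2L\lambda}\ge\frac{\gamma n}{2L\cdot144\pi\lambda}.$$

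*Case 2: $\sum_i\|v_i\|<n/4$.* The set $Z=\{i:\|v_i\|\le1/2\}$ contains more than half of the candidates. Let $f(x)=d(x,Z)$ for each vertex $x$. By property 2, $f(i)\ge(\|v_i\|-\frac12)_+^2$. Since $\sum_i\|v_i\|^2=n$, Minkowski's inequality gives $\sum_if(i)\ge n/4$.

For $t\ge0$, let $U_t=\{x:f(x)>t\}$. It contains $s_t<n/2$ candidates, and

$$\int_0^\infty|\partial U_t|\,dt\le\sum_ed(e)\le\lambda n,\qquad\int_0^\infty s_t\,dt\ge n/4 .$$

So some $t$ has $s_t\ge1$ and $|\partial U_t|\le4\lambda s_t$. Then $h\le8\lambda$, and the cut bound gives $m_{\rm all}\le32\lambda$.

In both cases the effective number of reviews is at most $144\pi\lambda$. This proves (b) and (c). ∎

### A.6 Comparison with the Sparsest Cut (Corollary 5)

**(a)** We use the following theorem of Arora et al. (2009), in the form stated by Sherman (2009, Section 1). Suppose that in a capacitated graph on $n$ vertices, every set $S$ with $|S|\le n/2$ has boundary capacity at least $h'|S|$. Then some Laplacian $H$ with $\lambda_2(H)=\Omega(h'/\sqrt{\log n})$ can be routed in that graph.

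Build a graph $G'$ on the candidates. Each reviewer with $r\ge2$ reviews adds capacity $1/(r-1)$ to each pair of their candidates. Then $G'$ is routable in $G$, and so is anything routable in $G'$.

Given $S$ with $|S|\le n/2$, form $U$ by placing each reviewer on the side containing most of their candidates. A reviewer with $a$ candidates in $S$ contributes $\min\{a,r-a\}$ to $|\partial U|$. The same reviewer contributes $a(r-a)/(r-1)\ge\frac12\min\{a,r-a\}$ to the boundary of $S$ in $G'$. So we may take $h'=h/4$, and Theorem 4 finishes the proof.

**(b)** Let the given graph have capacities $w$. Choose $Q$ so large that $\lceil Qw_{ii'}\rceil\le2Qw_{ii'}$ for all pairs. Assign $\lceil Qw_{ii'}\rceil$ reviewers to read exactly the pair $\{i,i'\}$. Then $h$ is at least $Q$ times the sparsest cut of $w$. Giving each reviewer the vector of one of their two candidates shows that $\lambda_{\rm GL}$ is at most $2Q$ times the relaxed value for $w$. Thus $\lambda_{\rm GL}\le2h/\Lambda$, and Theorem 4(c) applies. ∎

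### A.7 Bounded Loads (Theorems 6 and 7)

**Theorem 6.** At most $(mr)^t$ candidates lie within $2t$ edges of a given candidate. Take $t=\lfloor\log(n/2)/\log(mr)\rfloor$. Then at least $n^2/4$ unordered pairs of candidates are at distance at least $2(t+1)$.

Routing $\lambda\Pi$ sends $\lambda/n$ units between each pair, so its total load is at least $\lambda n(t+1)/2$. There are at most $nm$ edges. Therefore

$$\lambda_{\rm LR}\le\frac{2m}{t+1}\le\frac{2m\log(mr)}{\log(n/2)} .$$

Substitute this into (9). ∎

**Theorem 7.** Let $R=I-\frac1rBB^\top$, the orthogonal projection that subtracts each reviewer's mean. Then (5) reads $J=\beta A^\top R$, with $\beta=\frac{Lr}{2(r-1)}\le L$.

The column for reviewer $j$'s review of candidate $i$ is $\beta(\mathbf e_i-\frac1r\sum_{i'}\mathbf e_{i'})$, where $i'$ ranges over the candidates of $j$. It sums to zero and has $\ell_1$ norm $L$. Together with $RB=0$ and $A\mathbf 1=B\mathbf 1$, this gives (S1) and (S2). The matrix

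$$M=\beta\Bigl(mI-\tfrac1r(A^\top B)(A^\top B)^\top\Bigr)$$

is symmetric, satisfies (S3), and has $\lambda_2(M)=\beta(m-\sigma^2/r)=L\mu/2$.

Since $JJ^\top=\beta M$, the noise term in (3) equals $\nu^2\beta(n-1)/4\le L\nu^2n/4$. Theorems 1 and 2 now give the smoothness and regret bounds.

Finally, the least-squares utilities $\hat u$ satisfy the normal equations $A^\top RA\hat u=A^\top RX$. These say $JX=M\hat u$, so the last part of Theorem 2 applies to every $X$. ∎

## B Bounded Score Scales

Our upper bounds remain valid when inputs are restricted to $[0,1]^N$. For fixed $G$ and $k$, the lower bounds of Sections 5 and 6 remain valid up to a factor $1-o(1)$ as $L\to\infty$.

To see this, suppose that along a sequence $L\to\infty$ there are $L$-smooth rules $p_L$ on $[0,1]^N$ with regret at most $c/L$. A common shift of all scores is a reviewer bias. So the maps $X\mapsto p_L(\frac12\mathbf 1+X/L)$ are $1$-smooth and have regret at most $c$, on cubes that exhaust $\mathbb R^N$.

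By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $1$-smooth rule on $\mathbb R^N$ with regret at most $c$. Monotonicity and symmetry pass to the limit. Hence $c$ is at least the corresponding lower bound for $L=1$.
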